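\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\plog}{\operatorname{polylog}}

\begin{document}
\title{Completely Uncoupled Learning of Efficient Outcomes at the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The problem of maximizing the sum of the payoffs in an unknown finite game is studied. Each player sees only its own actions and rewards. The players have no names and no communication channel, and they do not know how many others there are. Marden, Young and Pao showed that the problem can be solved asymptotically in every interdependent game. Here the optimal rate is determined up to logarithmic factors. Noisy rewards are treated first. If the game has $N$ action profiles and every proper group of players can move the mean payoff of some outsider by a known amount $\gamma$, the minimax regret over $T$ rounds is shown to be $\tilde\Theta(\min\{T,\sqrt{NT}+N/\gamma^2\})$. The algorithm is not told $N$. When the maximizer is unique, play locks into it with high probability, so that the regret stops growing. Exact payoffs are treated next. In this case $\gamma$ is not needed, and play locks into a unique maximizer with probability $1-\delta$ after $\tilde O(N)$ rounds on average. The order $N$ cannot be improved, and $\delta$ cannot be zero. The main tool is a census, which ensures that whenever the players underestimate the size of the game, at least one of them finds out.
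\end{abstract}

\section{Introduction}

In many engineered systems, the performance of each unit depends on the decisions of the others in a way that no unit can model. Radios interfere with their neighbors, and wind turbines stand in each other's wakes. A learning rule for such a system is called \emph{completely uncoupled} if each player acts only on its own past actions and rewards. We ask how quickly such a rule can find the action profile that maximizes the sum of the payoffs, which is called the welfare.

Marden, Young and Pao \cite{myp} showed that this profile can be learned in every \emph{interdependent} game, that is, every game in which any proper group of players can always affect someone outside the group. Their rule uses exact payoffs. Its guarantee concerns the long-run fraction of time spent at the optimum as a perturbation parameter tends to zero. Convergence in probability under a decreasing perturbation was proved in \cite{menon}, disturbed payoffs were considered in \cite{ramesh}, and the effect of a deviating player was studied in \cite{shah}. The algorithms in \cite{got} and \cite{magesh} turn the rule of \cite{myp} into regret bounds, but for channel access games. The algorithm in \cite{chang} has nearly logarithmic regret when all players have the same mean payoff and agree on a joint schedule beforehand. The closest result for general games is that of Kiremitci, Donmez and Sayin \cite{kds}. They obtain $O(\log T)$ regret when the maximizer is unique, but every player broadcasts one bit per round over a separate channel. We know of no finite-time bound for general interdependent games without such a channel, and of no lower bound on the cost of lacking it.

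Our starting point is the spectrum access algorithm of Bande and Veeravalli \cite{bv}. Their users first play at random. The mean rewards at different channel occupancies are separated, so a user can read the behavior of the others from the level of its own reward. It also learns the number of users from how often it is disturbed. The users then settle, and the regret stays constant with high probability.

We carry this idea to general games. The obstacle is that there is no longer a formula linking the frequency of disturbances to the size of the system. A player may see nothing for a long time, and a small group may wrongly conclude that it is alone. We show that counting disturbances still works for \emph{some} player. A disturbance keeps spreading until the group that it has reached has many joint actions. By double counting, if every disturbance reaches many players, then some player is reached by many disturbances. That player keeps the estimation going.

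We first consider noisy rewards. Let $N$ be the number of action profiles and $\gamma$ the strength of the interdependence. We give a rule with regret $\tilde O(\sqrt{NT}+N/\gamma^2)$. We prove a matching lower bound, which holds even for players who have names and shared randomness and know $N$. A central controller would have regret of order $\sqrt{NT}$, so the price of being completely uncoupled is the additive term $N/\gamma^2$.

We then consider exact payoffs, as in \cite{myp}. The rule needs no information about the game, and it locks into a unique maximizer in time nearly linear in $N$. Unlike the rule of \cite{myp}, it uses a common starting time and unbounded memory.

Several ingredients are borrowed. Spreading a disturbance through random play is the discontent mechanism of \cite{myp}. Sending bits through rewards is familiar from multi-player bandits \cite{sic,shishen}. The double counting is a finite form of the mass-transport principle \cite{lp}, profiles are eliminated as in \cite{emm}, and the lower bounds use the change of measure of \cite{auer}. The new elements are the census, the replay of recorded disturbances that keeps the overhead linear in $N$, and the resulting tight rates.

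\section{System Model and Notation}

There are $K\ge2$ players. Player $k$ has the action set $[M_k]=\{1,\dots,M_k\}$, where $M_k\ge2$. Let $\cA=\prod_k[M_k]$ and $N=|\cA|$. For $J\subseteq[K]$, let $N_J=\prod_{k\in J}M_k$. Note that $K\le\log_2N$.

A player knows its own action set, the round number, and its own past actions and rewards. It has private randomness. All players use the same rule, which is not given the index $k$, the number $K$, or the action sets of the others.

Let $\mu_k(a)\in[0,1]$ be the mean payoff of player $k$ at the profile $a$. Let $W(a)=\sum_k\mu_k(a)$ and $W^*=\max_aW(a)$. If $a_t$ is the profile played in round $t$, the system regret is
\[
R(T)=\sum_{t=1}^T\bigl(W^*-W(a_t)\bigr).
\]
Let $\Delta$ be the smallest positive value of $(W^*-W(a))/K$, with $\Delta=1$ if there is none. The players do not know $\Delta$.

We call the game \emph{$\gamma$-interdependent} if, for every $a\in\cA$ and every nonempty $J\subsetneq[K]$, there are a player $k\notin J$ and a joint action $a'_J$ of the group $J$ such that
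\begin{equation}\label{eq:sep}
|\mu_k(a'_J,a_{-J})-\mu_k(a)|\ge\gamma .
\end{equation}
A game is interdependent in the sense of \cite{myp} exactly when this holds for some $\gamma\in(0,1]$. Condition \eqref{eq:sep} takes the place of the separability condition of \cite{bv}.

We write $\plog(x)$ for a quantity bounded by $C(\log_2 x)^C$, where $C$ is an absolute constant. Fixed powers of $K$ are $\plog(N)$.

\subsection{Noisy setting}
The vector of rewards in round $t$ lies in $[0,1]^K$. Given the past and $a_t$, its distribution depends only on $a_t$, and its mean is $(\mu_k(a_t))_{k}$. The rewards of different players in the same round may be correlated. The players know $\gamma$, except in Section~\ref{sec:unknown}.

\subsection{Exact setting}
Player $k$ observes $\mu_k(a_t)$ itself. The game is interdependent, and $\gamma$ is unknown.

\section{Noisy Setting}

\subsection{Algorithm}

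The rule has the inputs $\gamma$ and $\delta\in(0,1)$. It runs an \emph{estimation thread} in the odd rounds and an \emph{allocation thread} in the even rounds. Durations within a thread are counted in rounds of that thread. Each player keeps a \emph{resting action}, which is initially $1$ and is changed only by the allocation thread.

Both threads use \emph{steps}. A step consists of two blocks of $B$ rounds. At the start of the step, each player chooses one action for each block. Its \emph{contrast} is the absolute difference between its average rewards in the two blocks. The contrast is \emph{accurate} if it differs by less than $\gamma/4$ from the absolute difference between the two means. By Hoeffding's inequality, given the history and the two profiles,
\begin{equation}\label{eq:hoef}
\Pr(\text{a given contrast is not accurate})\le2e^{-B\gamma^2/16}.
\end{equation}

The estimation thread runs stages $r=1,2,\dots$, and stage $r$ tests the guess $N\le2^r$. Let $\ell=\ell_r$ be the least positive integer with
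\begin{equation}\label{eq:ell}
2^{\ell}\ge256\,\ell^{12}\,4^r/\delta .
\end{equation}
Then $\ell\ge r$ and $\ell=O(r+\log(1/\delta))$. In stage $r$ the block length is $B_r=\lceil16(\ell+1)/\gamma^2\rceil$, so the bound \eqref{eq:hoef} is at most $e^{-\ell}$.

A stage is a fixed sequence of \emph{floods} (Algorithm~\ref{alg:flood}). Each flood has $F_r=\ell^22^{r+1}<2^\ell$ steps. Every player takes part in every flood, and some players may \emph{seed} it. A flood \emph{reaches} the players who are alarmed at its end.

\begin{algorithm}[h]
\caption{Flood}\label{alg:flood}
\begin{algorithmic}[1]
\State Start alarmed if and only if seeding this flood.
\For{$F_r$ steps}
\State In the first block, play the resting action held at the start of the step.
\State In the second block, play a fresh uniformly random action if alarmed, and otherwise repeat the action of the first block.
\State If the contrast is at least $3\gamma/4$, become alarmed for the rest of the flood.
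\EndFor
\end{algorithmic}
\end{algorithm}

A stage is described in Algorithm~\ref{alg:stage}. A player \emph{flags} in a stage to ask for another stage. By convention, all players flag in stage $0$.

\begin{algorithm}[h]
\caption{Stage $r$ of the estimation thread}\label{alg:stage}
\begin{algorithmic}[1]
\State \textbf{Wake-up.} Run one flood, seeded by the players who flagged in stage $r-1$. The players it reaches are \emph{awake} in this stage. The others are \emph{asleep} and seed no flood in this stage.
\State \textbf{Census.} An awake player $k$ has $w_k=\lceil r\log_2M_k\rceil$ tokens, and flags if $w_k>r^2$. It also flags if a private coin with probability $1/(4r)$ of heads shows heads.
\For{$\ell$ repetitions}
\State Run $32\ell^8$ floods. Each awake player assigns each of its tokens independently to a uniformly random one of them, and seeds the floods that hold its tokens.
\State An awake player flags if more than $r^2$ of these floods reach it. An asleep player flags if any of them does.
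\EndFor
\State \textbf{Numbering.} Each awake player draws a uniformly random string of $\ell$ bits.
\For{$j=1,\dots,r$}
\State The awake players without a number become candidates and seed one flood.
\State Run $\ell$ more floods. A remaining candidate seeds the $i$th if its $i$th bit is $1$. It withdraws if that bit is $0$ and the flood reaches it. A candidate left at the end takes the number $j$.
\EndFor
\State \textbf{Recording.} For each $j\in[r]$, run one flood seeded by the player numbered $j$. Every player stores the actions it plays. The player numbered $k$ stores the step $\tau_{jk}$ in which it becomes alarmed, with $\tau_{jk}=0$ if $k=j$ or if there is no such step.
\State For each $(j,k)\in[r]^2$, run $\ell$ floods. The player numbered $k$ seeds the $i$th if the $i$th binary digit of $\tau_{jk}$ is $1$.
\State Every awake player restarts Algorithm~\ref{alg:alloc} with the data from this stage.
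\end{algorithmic}
\end{algorithm}

A stage contains at most $40\ell^9$ floods. Its length $L_r$ depends only on $r$, $\gamma$ and $\delta$, so the players stay aligned, and
\begin{equation}\label{eq:len}
2^r\le L_r=O\bigl(2^r\ell_r^{12}/\gamma^2\bigr).
\end{equation}

Once $2^r\ge N$, a flood delivers one bit to everyone, but it takes at least $N$ steps. The players need to exchange about $N$ bits, so using floods for this purpose would cost $N^2$ steps. However, at most $K-1$ steps of a flood alarm a new player. The procedure Send (Algorithm~\ref{alg:send}) replays only those steps. The $i$th step executed by Send since the last restart has block length $\lceil16\gamma^{-2}\ln(16Ki^2/\delta)\rceil$.

\begin{algorithm}[h]
\caption{Send (one bit from the player numbered $j$ to all players)}\label{alg:send}
\begin{algorithmic}[1]
\State Player $j$ is \emph{on} if the bit is $1$, and \emph{off} otherwise. All other players start off.
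\For{each distinct value $\tau$ in $\{\tau_{jk}:k\ne j\}$, in increasing order}
\State In the first block, each player plays its first-block action from step $\tau$ of recorded flood $j$.
\State In the second block, a player that is on plays its second-block action from that step. A player that is off repeats its first-block action.
\State A player $k$ with $\tau_{jk}=\tau$ turns on if its contrast is at least $\gamma/4$.
\EndFor
\State Each player reads the bit as $1$ if and only if it is on.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Allocation thread}\label{alg:alloc}
\begin{algorithmic}[1]
\State In turn, each player $k$ sends $M_k-1$ ones and then a zero. Set $\cA_1=\cA$.
\For{phases $s=1,2,\dots$}
\State Set the resting actions to the lexicographically first profile of $\cA_s$.
\State If $|\cA_s|=1$, play this profile from now on.
\State Play each $a\in\cA_s$ in turn for $m_s=\lceil2\cdot4^s\ln(16KNs^2/\delta)\rceil$ rounds.
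\State For each $a\in\cA_s$, each player in turn rounds its average reward to the nearest multiple of $2^{-s}$ and sends it in $s+1$ bits. Let $\hat W(a)$ be the sum of these values.
\State $\cA_{s+1}\gets\{a\in\cA_s:\hat W(a)\ge\max_{b\in\cA_s}\hat W(b)-2K2^{-s}\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

After an early stage, the data of a player may be missing or wrong. Whenever a player cannot execute an instruction of the allocation thread, it plays its resting action. The analysis assumes nothing about this thread before its last restart.

\subsection{Analysis}

\subsubsection{Estimation thread}

We first show that a flood continues to spread as long as the alarmed group has few joint actions. This holds however large the game is.

\begin{lem}\label{lem:flood}
Consider a flood in stage $r$ with at least one seed, and let $J$ be the set of players that it reaches. Given any history before the flood, with probability at least $1-\ell e^{-\ell}$, either $J=[K]$ or $N_J>2^r$.
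\end{lem}

\begin{IEEEproof}
Suppose that at the start of a step the alarmed set $J$ is proper and $N_J\le2^r$. Apply \eqref{eq:sep} to $J$ and the current resting profile, and obtain $a'_J$ and $k\notin J$. The alarmed players draw $a'_J$ with probability $1/N_J\ge2^{-r}$. Given this, the contrast of $k$ is accurate with probability at least $1/2$, and then $k$ becomes alarmed. Thus $J$ grows in this step with probability at least $2^{-r-1}$.

The flood contains $r$ disjoint segments of $\ell2^{r+1}$ steps. The probability that a given segment starts with such a set $J$ and does not enlarge it is at most $e^{-\ell}$. If this happens in no segment, then either the conclusion already holds at the start of some segment, or $J$ grows $r$ times. In the second case $|J|\ge r+1$, and so $N_J>2^r$.
\end{IEEEproof}

Let $r_0=\lceil\log_2N\rceil$. The next lemma shows that a guess that is too small is detected.

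\begin{lem}\label{lem:census}
Let $r<r_0$. Given any history in which some player flags in stage $r-1$, some player flags in stage $r$ with probability at least $1-2^{-\ell}$.
\end{lem}

\begin{IEEEproof}
Condition on the history up to the end of the wake-up flood. The set $V$ of awake players is nonempty. If $|V|>4r\ell$, the probability that no coin shows heads is at most $e^{-\ell}$. If $w_k>r^2$ for some $k\in V$, then $k$ flags. We may therefore assume that the number of tokens satisfies
\[
Q=\sum_{k\in V}w_k\le4r^3\ell\le4\ell^4 .
\]

Consider one repetition, given everything before it. Two tokens share a flood with probability at most $Q^2/(64\ell^8)\le1/4$. For a token $x$, let $J(x)$ be the set reached by its flood. Since $N>2^r$, Lemma~\ref{lem:flood} shows that $N_{J(x)}>2^r$ for all $x$, except with probability $Q\ell e^{-\ell}$. By \eqref{eq:ell}, this is at most $1/4$. Hence, with probability at least $1/2$, the tokens lie in distinct floods and $N_{J(x)}>2^r$ for all $x$.

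Suppose this happens. If some $J(x)$ contains an asleep player, that player flags. Otherwise every $J(x)$ is contained in $V$, and
\[
\sum_{k\in J(x)}w_k\ge r\log_2N_{J(x)}>r^2 .
\]
Let $h_k$ be the number of floods in this repetition that reach $k$. Exchanging the order of summation gives
\[
\sum_{k\in V}w_kh_k\ \ge\ \sum_{x}\sum_{k\in J(x)}w_k\ >\ r^2Q\ =\ r^2\sum_{k\in V}w_k .
\]
So $h_k>r^2$ for some $k\in V$, and this player flags. All $\ell$ repetitions fail with probability at most $2^{-\ell}$.
\end{IEEEproof}

We call a stage $r\ge r_0$ \emph{clean} if all its contrasts are accurate, every flood with a seed reaches all players, and the strings drawn for the numbering are distinct.

\begin{lem}\label{lem:clean}
Given any earlier history, a stage $r\ge r_0$ is clean with probability at least $1-\delta2^{-r-1}$. A clean stage has the following properties.
\begin{enumerate}
\item If nobody flagged in stage $r-1$, then nobody is awake, is alarmed or flags in stage $r$.
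\item If somebody flagged in stage $r-1$, then all players are awake. They receive the distinct numbers $1,\dots,K$, and they all learn $K$ and every $\tau_{jk}$.
\item If $r\ge r_0+1$, a player flags only if its coin shows heads.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
Here $N\le2^r$ and $K\le r\le\ell$, so the alternative $N_J>2^r$ in Lemma~\ref{lem:flood} is impossible. By a union bound and \eqref{eq:ell}, the stage fails to be clean with probability at most
\[
K\cdot40\ell^9F_r\,e^{-\ell}+40\ell^9\cdot\ell e^{-\ell}+K^22^{-\ell}\le121\,\ell^{12}2^{r-\ell}\le\delta2^{-r-1}.
\]

While nobody is alarmed, the two blocks of a step have the same profile, and accurate contrasts are below $\gamma/4$. Thus in a clean stage a flood reaches everyone if it has a seed, and nobody otherwise. This proves the first property.

For the second property, iteration $j\le K$ of the numbering selects the unnumbered player with the lexicographically largest string. The first flood of iteration $j$ has a seed exactly when $j\le K$, which reveals $K$. Since $\tau_{jk}\le F_r<2^\ell$, the last floods of the stage reveal each $\tau_{jk}$.

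For the third property, we may assume that all players are awake. The number of tokens is at most
\[
r\log_2N+K\le(r+1)\log_2N\le(r+1)(r-1)<r^2 .
\]
So no player has more than $r^2$ tokens, and no repetition has more than $r^2$ floods with a seed.
\end{IEEEproof}

Let $\rho$ be the first stage in which nobody flags. Let $\cE_1$ be the event that $r_0\le\rho<\infty$ and all stages $r\ge r_0$ are clean.

\begin{lem}\label{lem:est}
We have $\Pr(\cE_1)\ge1-\delta/2$ and
\[
\E\Bigl[\one_{\cE_1}\sum_{r\le\rho+1}L_r\Bigr]\le\frac{N}{\gamma^2}\plog(N/\delta).
\]
On $\cE_1$, all players restart the allocation thread at the end of stage $\rho$ with correct data. After that, nobody restarts it and nobody is alarmed.
\end{lem}

\begin{IEEEproof}
By Lemmas \ref{lem:census} and \ref{lem:clean}, the probability that $\rho<r_0$ or that some stage $r\ge r_0$ is not clean is at most $\sum_{r\ge1}\delta2^{-r-1}=\delta/2$.

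Regard the coins of all players as tossed in advance. In a stage $r\ge r_0$, some coin shows heads with probability at most $K/(4r)\le1/4$. If all stages $r\ge r_0$ are clean and $\rho>r_0+i$, then some coin shows heads in each of the stages $r_0+1,\dots,r_0+i$. This has probability at most $4^{-i}$. Letting $i\to\infty$ gives $\Pr(\cE_1)\ge1-\delta/2$. The expectation in the lemma is at most
\[
\sum_{r\le r_0+2}L_r+\sum_{i\ge1}4^{-i}L_{r_0+2+i},
\]
and \eqref{eq:len} gives the stated bound. The remaining claims are the first two properties in Lemma~\ref{lem:clean}.
\end{IEEEproof}

\subsubsection{Allocation thread}

We next show that the replayed steps carry a bit correctly.

\begin{lem}\label{lem:send}
Suppose that all players run Send with data from a clean stage in which they were awake. If the contrasts in Send are accurate, every player reads the bit correctly.
\end{lem}

\begin{IEEEproof}
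Suppose the bit is $0$. While all players are off, the two blocks have the same profile and all contrasts are below $\gamma/4$. So nobody turns on.

Suppose the bit is $1$. We show by induction that, when step $\tau$ is replayed, the players that are on are exactly those with $\tau_{jk}<\tau$. For the first value of $\tau$, both sets are $\{j\}$. If the claim holds at $\tau$, the players that are on are those who were alarmed at the start of step $\tau$ of the recorded flood. Both profiles of that step are therefore reproduced. A player $k$ with $\tau_{jk}=\tau$ had an accurate contrast of at least $3\gamma/4$ in the recording, so its two means differ by more than $\gamma/2$. Its new contrast exceeds $\gamma/4$, and it turns on. No other player changes state. After the last step, all players are on.
\end{IEEEproof}

\begin{lem}\label{lem:alloc}
There is an event $\cE\subseteq\cE_1$ with $\Pr(\cE)\ge1-\delta$ on which the following holds after stage $\rho$. All players compute the same sets $\cA_s$, each $\cA_s$ contains all maximizers of $W$, and
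\begin{equation}\label{eq:gap}
W^*-W(a)\le8K2^{-s}\qquad\text{for all }a\in\cA_s .
\end{equation}
\end{lem}

\begin{IEEEproof}
Condition on a history up to the end of stage $\rho$ in which $\rho\ge r_0$ and stage $\rho$ is clean. Follow the allocation thread until some player restarts it, if that ever happens. An \emph{error} is an inaccurate contrast in Send, or an average reward in line 5 of phase $s$ that is more than $2^{-s-1}$ from its mean.

Up to the first error, the players hold the same data by Lemma~\ref{lem:send}, so they play the intended profiles. By \eqref{eq:hoef} and Hoeffding's inequality, the probability of an error is at most
\[
\sum_{i\ge1}K\frac{\delta}{8Ki^2}+\sum_{s\ge1}KN\frac{\delta}{8KNs^2}\le\frac\delta2 .
\]
Let $\cE$ be the event that $\cE_1$ holds and there is no error.

On $\cE$ we have $|\hat W(a)-W(a)|\le K2^{-s}$ in phase $s$. Hence every maximizer is kept, and every profile in $\cA_{s+1}$ is within $4K2^{-s}$ of $W^*$. This is \eqref{eq:gap} for $s+1$. For $s=1$, the bound holds because $0\le W\le K$.
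\end{IEEEproof}

\subsubsection{Main Result}

\begin{thm}\label{thm:main}
Let the game be $\gamma$-interdependent, and let all players use the rule above. There is an event $\cE$ of probability at least $1-\delta$ with the following properties.
\begin{enumerate}
\item For every $T\ge1$,
\[
\E[R(T)\one_\cE]\le\Bigl(\min\Bigl\{\sqrt{NT},\frac N\Delta\Bigr\}+\frac N{\gamma^2}\Bigr)\plog\frac{NT}{\delta}.
\]
\item If $W$ has a unique maximizer, then on $\cE$ it is played in all but finitely many rounds, and
\[
\E\bigl[\sup_TR(T)\,\one_\cE\bigr]\le\Bigl(\frac N\Delta+\frac N{\gamma^2}\Bigr)\plog\frac{N}{\gamma\Delta\delta}.
\]
\end{enumerate}
In particular, for $T\ge2$ and $\delta=1/T$, we have $\E[R(T)]\le(\sqrt{NT}+N/\gamma^2)\plog(NT)$.
\end{thm}

\begin{IEEEproof}
Take $\cE$ from Lemma~\ref{lem:alloc}. We prove both parts together, with $T=\infty$ in the second. The symbol $\Lambda$ denotes the polylogarithmic factor of the part in question, and its constant may change from line to line.

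After stage $\rho$, let $\bar s$ be the number of phases with $|\cA_s|\ge2$ that begin by time $T$. Such a phase lasts at least $4^s$ rounds, so $\bar s\le1+\log_2T$. If the maximizer is unique, \eqref{eq:gap} gives $\bar s\le\log_2(8/\Delta)$. In both cases $\bar s\le\Lambda$. A round costs at most $K$. We divide the rounds into groups.

\emph{Rounds up to the end of stage $\rho+1$.} By Lemma~\ref{lem:est}, their expected cost on $\cE$ is at most $\Lambda N/\gamma^2$. The other groups contain only later rounds. In the later odd rounds, the players play the resting profile held at the start of the current step.

\emph{Rounds of Send, and the odd round after each.} The action set sizes take $\sum_kM_k\le N$ bits, and phase $s$ takes at most $KN(s+1)$ bits. Each bit takes fewer than $K$ steps. There are therefore at most $K^2N(\bar s+1)^2$ steps, each of length at most $\Lambda/\gamma^2$. These rounds cost at most $\Lambda N/\gamma^2$.

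\emph{Odd rounds of a step that is in progress when a phase begins.} There are at most $\bar s+1$ such steps. Suppose one of them lies in stage $r\ge\rho+2$. All of stage $r-1$ has passed since the last restart, so by \eqref{eq:len} the allocation thread has run for at least $2^{r-1}$ rounds when the phase begins. This duration is at most $T$ in the first part, and at most $\Lambda N(\gamma^{-2}+\Delta^{-2})$ in the second. Hence $r\le\Lambda$ and $B_r\le\Lambda/\gamma^2$. These rounds cost at most $\Lambda/\gamma^2$.

\emph{Sampling rounds, and the remaining odd rounds that follow them.} Phase $s$ contains at most $2Nm_s\le\Lambda N4^s$ such rounds, and each uses a profile in $\cA_s$. By \eqref{eq:gap}, their cost is at most $\Lambda N2^s$, and it is zero if $2^s>8/\Delta$. The sum over $s$ is at most $\Lambda N/\Delta$. Alternatively, put $x=\sqrt{N/T}$. The phases with $2^{-s}>x$ cost at most $\Lambda N/x$ in total, and the others cost at most $8KxT$. The sum is therefore also at most $\Lambda\sqrt{NT}$.

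Every other round occurs after a single profile is left. That profile is a maximizer, and it is played in the round. Adding the four bounds proves both parts. For the last claim, the complement of $\cE$ contributes at most $\delta KT=K$.
\end{IEEEproof}

\begin{remk}
The proof uses only that $W$ is a known symmetric function of the mean payoffs that takes values in $[0,K]$ and is $K$-Lipschitz in the maximum norm. Theorem~\ref{thm:main} therefore also holds for the max-min objective $W(a)=K\min_k\mu_k(a)$, with $\hat W$ defined accordingly.
\end{remk}

\subsection{Lower bound}

We now show that both terms of the regret are necessary. Here the players may use different rules, share randomness, and know $K$, all action sets, $\gamma$ and $T$. Each player still observes only its own rewards.

\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds. For all $K\ge2$, $M_1,\dots,M_K\ge2$, $\gamma\le1/4$ and $T\ge1$, and for any rules, there is a $\gamma$-interdependent game with these action sets in which
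\[
\E[R(T)]\ge cK\min\Bigl\{T,\ \sqrt{NT}+\frac{N}{M_1\gamma^2}\Bigr\}.
\]
\end{thm}

\begin{IEEEproof}
We use the following fact twice. Take a reference game and $n$ disjoint sets of profiles. Suppose that each set defines a modified game, in which one independent Bernoulli variable has mean $1/2+x$ instead of $1/2$ on that set, where $x\le1/4$. In the reference game, some set is visited at most $t/n$ times in expectation during the first $t$ rounds. Each visit contributes $-\frac12\ln(1-4x^2)\le4x^2$ to the relative entropy. By the chain rule and Pinsker's inequality, the laws of the first $t$ rounds in the reference game and in this modified game are within total variation distance $1/4$, provided that $x^2t\le n/32$.

\emph{The first term.} Let $\pi(a)\in\{0,1\}$ be the parity of the sum of the coordinates of $a$. The number $n$ of profiles with $\pi(a)=1$ is at least $\lfloor N/2\rfloor\ge2$. For such a profile $z$, let all players receive the same Bernoulli reward, with mean
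\begin{equation}\label{eq:needle}
\tfrac14+\tfrac14\pi(a)+x\one\{a=z\}.
\end{equation}
Any player can change the parity, so this game is $\gamma$-interdependent. The reference game omits the last term. Take $x=\min\{1/4,\sqrt{n/(32T)}\}$ and $t=T$. For some $z$, the expected number of plays of $z$ in the game \eqref{eq:needle} is at most $T/n+T/4\le3T/4$. The regret is then at least $KxT/4$.

\emph{The second term.} Let $n=N/M_1\ge2$ be the number of joint actions of players $2,\dots,K$, and let $\chi(a_1)=\one\{a_1=1\}$. For such a joint action $z$ and for $\sigma\in\{0,1\}$, let the rewards be independent Bernoulli variables with means
\[
\mu_1(a)=\tfrac12+\gamma\one\{a_{-1}=z\},\qquad
\mu_k(a)=\tfrac14+\tfrac14\one\{\chi(a_1)=\sigma\}+\tfrac14\pi(a_{-1})\quad(k\ge2).
\]
We check \eqref{eq:sep}. The group $J=\{2,\dots,K\}$ changes $\mu_1$ by $\gamma$ by moving to or from $z$. Any other proper group omits some player $k\ge2$. One of its members can change $\chi(a_1)$ or $\pi(a_{-1})$, and this changes $\mu_k$ by $1/4$.

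Since $\mu_1$ does not depend on $a_1$, every round with $\chi(a_1)\ne\sigma$ costs at least $(K-1)/4$. Let $t=\min\{T,\lfloor n/(32\gamma^2)\rfloor\}\ge1$. The reference game for $\sigma$ has $\mu_1\equiv1/2$. In it, player $1$ sees only fair coins, so the law of its actions does not depend on $\sigma$. Choose $\sigma$ such that the expected number of the first $t$ rounds with $\chi(a_1)\ne\sigma$ is at least $t/2$ in the reference game. For some $z$, this number is at least $t/4$ in the modified game. The regret is then at least $(K-1)t/16$.

The larger of the two bounds gives the theorem.
\end{IEEEproof}

Take $M_1=2$ in Theorem~\ref{thm:lower}, and combine it with Theorem~\ref{thm:main} and the bound $R(T)\le KT$. For $N\ge4$ and $\gamma\le1/4$, the minimax regret over $\gamma$-interdependent games with at most $N$ profiles is
\[
\min\bigl\{T,\ \sqrt{NT}+N/\gamma^2\bigr\}
\]
up to a factor of $\plog(NT)$.

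\subsection{Unknown separation and time horizon}\label{sec:unknown}

The inputs of the rule can be removed at an additive cost that does not depend on $T$. Divide time into epochs $j=1,2,\dots$ of length $2^j$. In epoch $j$, run the rule afresh with $1/j$ in place of $\gamma$ and with $\delta=2^{-j}$.

\begin{thm}
In every $\gamma$-interdependent game and for every $T$, this rule satisfies
\[
\E[R(T)]\le K2^{1+1/\gamma}+\bigl(\min\{\sqrt{NT},N/\Delta\}+N\bigr)\plog(NT).
\]
Thus one rule without parameters has regret polylogarithmic in $T$ in every interdependent game.
\end{thm}

\begin{IEEEproof}
The epochs with $j<1/\gamma$ contain at most $2^{1+1/\gamma}$ rounds. In each later epoch the game is $(1/j)$-interdependent, so the first part of Theorem~\ref{thm:main} applies, and the exceptional event costs at most $K$. Every epoch that begins by time $T$ has $2^j\le T+1$. Summing over these epochs gives the bound.
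\end{IEEEproof}

\section{Exact Setting}

\subsection{Algorithm}

We use the same rule with all block lengths and all $m_s$ equal to $1$. In Flood and in Send, the threshold test is replaced by the test that the contrast is nonzero. The only input is now $\delta$.

\subsection{Analysis}

Suppose $W$ has a unique maximizer. The \emph{lock-in time} $T^*$ is the first round from which this profile is played forever.

\begin{thm}\label{thm:exact}
In every interdependent game with a unique maximizer, there is an event $\cE$ of probability at least $1-\delta$ such that
\[
\E[T^*\one_\cE]\le N\plog\frac{N}{\Delta\delta}.
\]
Conversely, for any action sets and any rules, there is such a game with $\Delta=1/4$ in which $\Pr(T^*>\lfloor N/4\rfloor)\ge1/2$.
\end{thm}

\begin{IEEEproof}
A contrast is now nonzero exactly when the two payoffs differ. The proofs of Lemmas \ref{lem:flood}--\ref{lem:alloc} therefore apply with no inaccurate contrasts and no sampling errors, and with $L_r=O(2^r\ell_r^{11})$. On $\cE$, the expected time to the end of stage $\rho$ is at most $N\plog(N/\delta)$. The allocation thread then completes $\bar s\le\log_2(8/\Delta)$ phases before one profile is left. This takes at most $N\bar s+2K^2N(\bar s+1)^2$ of its rounds. One step later, both threads play the maximizer, and they continue to do so.

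For the converse, use \eqref{eq:needle} as the exact common payoff, with $x=1/4$. Until $z$ is first played, play has the same law as in the reference game. There are at least $\lfloor N/2\rfloor$ choices of $z$. For one of them, the probability that it is played in the first $\lfloor N/4\rfloor$ rounds is at most $1/2$.
\end{IEEEproof}

The exceptional event cannot be removed. The proof is a symmetry argument of the kind used for anonymous rings in \cite{ir}. Related impossibility results for Nash equilibria appear in \cite{babichenko}.

\begin{thm}
No completely uncoupled rule that is common to all players has $T^*<\infty$ almost surely in every interdependent game with a unique maximizer.
\end{thm}

\begin{IEEEproof}
Consider two players with two actions each and a common payoff $u(x,y)$ that takes four distinct values in $(0,1/2)$. Consider also four players with two actions each and a common payoff that equals $u(x,y)$ at $(x,y,x,y)$ and takes distinct values in $(1/2,1)$ at the other twelve profiles. Both payoff functions are injective, so both games are interdependent and have a unique maximizer.

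Suppose $T^*<\infty$ almost surely in the first game. There are countably many eventually constant paths, so some path $(x_t,y_t)_{t\ge1}$ has probability $p>0$. Along the path $(x_t,y_t,x_t,y_t)_{t\ge1}$ of the second game, each player has the same history as its counterpart in the first game. The players randomize independently, so this path has probability $p^2>0$. It never visits the maximizer.
\end{IEEEproof}

\section{Conclusions}

We determined, up to logarithmic factors, how fast the welfare of an interdependent game can be maximized by players who see only their own rewards. With noise, the minimax regret is that of a central controller plus a term $N/\gamma^2$. With exact payoffs, the lock-in time is nearly linear in the number of profiles. Neither result requires names or knowledge of the number of players.

The logarithmic factors in our bounds are large, and we have not tried to reduce them. The tight regret bound also uses knowledge of $\gamma$. We do not know whether it can be attained when $\gamma$ is unknown, or when the players do not start at the same time.

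\end{document}
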